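# THE BEST LARGE DEVIATIONS EFFICIENCY OF UNBIASED SIMULATION FROM FINITE-VALUED INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\alpha=f(p)$, where $f$ is a known continuous function and $p$ is the unknown law of a finite-valued input that costs one unit of time per draw. Let $\alpha(c)$ average the unbiased replications completed within budget $c$. Glynn and Juneja proposed ranking such estimators by the exponential decay rate of $P(|\alpha(c)-\alpha|>\epsilon)$. We find the supremum of this rate over all ways of generating a replication, for every $p$ with positive entries and every $\epsilon$ at which Bahadur's bound is finite and continuous. It is the smaller of that bound and an explicit radius of analytic continuation of $f$. We also characterize, up to an arbitrarily small slack, the rates that one estimator can guarantee simultaneously at points where that bound is finite.

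## 1 INTRODUCTION

A quantity $\alpha$ can usually be written as an expectation $EX$ in many ways. Each comes with a random time $\tau$ needed to generate $X$, and leads to an estimator $\alpha(c)$, the average of the independent copies of $X$ finished by time $c$.

Glynn and Whitt (1992) compare these estimators through the product $E\tau\cdot\mathrm{var}(X)$. Glynn and Juneja (2008) recommend maximizing the exponential rate $\beta$ at which $P(|\alpha(c)-\alpha|>\epsilon)$ decays. They compute this rate under regularity conditions and observe that a heavy-tailed $\tau$ reduces it to zero. Related asymptotics appear in Chi (2007), Lefevere, Mariani and Zambotti (2011) and Zamparo (2021). All of this work takes the law of $(X,\tau)$ as given, and so leaves open how large $\beta$ can be made.

We answer that question when the simulator draws independent inputs from an unknown law $p$ on $\{1,\dots,d\}$, pays one unit for each, and must return an unbiased estimate of a continuous function $f(p)$. Write $K(q,p)$ for relative entropy. No consistent estimator has a rate above Bahadur's bound
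$$I(p,\epsilon)=\inf\{K(q,p):|f(q)-f(p)|>\epsilon\};$$
see Bahadur, Zabell and Gupta (1980). The generally biased plug-in estimator attains this bound, by Sanov's theorem.

Averages of unbiased replications face a second limit. Let $D_r(p)$ consist of those $z\in\mathbb C^d$ with $\sum_i z_i=1$ such that
$$\sum_i q_i\log\frac{|z_i|}{p_i}<\max\{r,K(q,p)\}\quad\text{for every probability vector }q.$$
Let $R(p)$ be the supremum of the $r\ge0$ for which $f$ extends holomorphically to $D_r(p)$. We prove that
$$\sup_{(X,\tau)}\beta=\min\{I(p,\epsilon),R(p)\}\tag{1}$$
whenever $p$ has positive entries and $I(p,\cdot)$ is finite and continuous at $\epsilon$. Thus a complex pole of $f$ can lower the best efficiency by an arbitrarily large factor, however small its residue.

The replications that approach (1) are unbiased under every input law, but they are tuned to one $p$. Since $p$ is unknown, our main theorems concern the rates that a single replication can guarantee at many points. Two conditions govern this. The function $f$ must extend to an explicit complex domain, and running time must be suitably distributed among the input laws.

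The main difficulty is the construction, which must be exactly unbiased even where $f$ is merely continuous and yet lose almost nothing in the exponent. We collect the functions that can be simulated quickly enough into a Banach algebra, locate its spectrum, and apply the holomorphic functional calculus. This is an existence proof, and we make no claim about its constants or its arithmetic cost.

Section 2 contains the theorems, their central arguments and three examples. The remaining proofs are in Section 3.

The closest earlier work concerns Bernoulli factories, where $X\in\{0,1\}$. Keane and O'Brien (1994) settled existence for one coin, and Paes Leme and Schneider (2022) for several. Nacu and Peres (2005) showed for one coin that exponential tails of $\tau$ correspond to real analyticity of $f$, without identifying the best exponent. Holtz, Nazarov and Peres (2011) and Taylor (2026) characterize polynomial tails. As a by-product, we show that for continuous $f$ with values in $(0,1)$, and with free auxiliary randomness, the best tail exponent of a factory at $p$ is $R(p)$. For $d=2$ our domains are built from lemniscates that also arise in Bernstein's study of the complex convergence of his polynomials (Lorentz 1953, Chapter IV).

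## 2 FRAMEWORK

### 2.1 Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^d$, $d\ge2$, and let $\Delta^\circ$ be its points with positive entries. Under $P_p$ the inputs are independent with law $p$. The vector $H_n$ counts the occurrences of each symbol among the first $n$ inputs. Throughout, $f:\Delta\to\mathbb R$ is continuous, and a *replication* is a pair $(X,\tau)$ satisfying the following assumption.

**Assumption 1** *The time $\tau\ge1$ is a stopping time for the inputs and an independent uniform variable available at time zero. The real output $X$ is determined at time $\tau$. For every $p\in\Delta$, $P_p(\tau<\infty)=1$, $E_p|X|<\infty$ and $E_pX=f(p)$.*

Let $(X_j,\tau_j)$ be independent copies, and let $N(c)=\max\{n:\tau_1+\dots+\tau_n\le c\}$ for integer $c$. Let $\alpha(c)$ be the average of $X_1,\dots,X_{N(c)}$, or zero if $N(c)=0$. For $p\in\Delta^\circ$ put
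$$\beta(p,\epsilon)=\liminf_{c\to\infty}-\frac1c\log P_p(|\alpha(c)-f(p)|>\epsilon),\qquad \kappa(p)=\liminf_{n\to\infty}-\frac1n\log P_p(\tau>n).$$

Let $\Delta_{\mathbb C}=\{z\in\mathbb C^d:\sum_i z_i=1\}$, identified with $\mathbb C^{d-1}$. For $q\in\Delta$ and $z\in\Delta_{\mathbb C}$ set
$$K(q,z)=\sum_{i:q_i>0}q_i\log\frac{q_i}{|z_i|}\in(-\infty,\infty].$$
This function is jointly lower semicontinuous and is convex in $q$.

A *target* is a bounded function $\rho:\Delta^\circ\to[0,\infty)$, to be read as the efficiency wanted at each point. Write $\bar\rho=\sup\rho$ and define
$$L(q)=\sup_{p\in\Delta^\circ}\{\rho(p)-K(q,p)\},\qquad \Omega_\rho=\{z\in\Delta_{\mathbb C}:K(q,z)+L(q)>0\text{ for all }q\in\Delta\}.$$
Then $0\le L\le\bar\rho$. The function $L(q)+\sum_i q_i\log q_i$ is a finite-valued supremum of affine functions on a simplex, so $L$ is continuous (Rockafellar 1970, Theorem 10.2). Hence $\Omega_\rho$ is open. Also $\Omega_\rho\cap\Delta=\{L>0\}$.

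We say that $f$ *extends to* $\Omega_\rho$ if some holomorphic function on $\Omega_\rho$ agrees with $f$ on $\Omega_\rho\cap\Delta$. If $\rho$ equals $r$ at $p$ and zero elsewhere, then $L=(r-K(\cdot,p))_+$ and $\Omega_\rho=D_r(p)$.

A *time profile* is a continuous function $t:\Delta\to(0,\infty)$. Put
$$I_t(p,\epsilon)=\inf\left\{\frac{\int t(q)K(q,p)\,\nu(dq)}{\int t\,d\nu}:\ \left|\int f\,d\nu-f(p)\right|>\epsilon\right\},$$
where $\nu$ ranges over finitely supported probability measures on $\Delta$ and $\inf\emptyset=\infty$. Point masses show that $I_t\le I$.

We use two standard estimates. If $h$ is a vector of counts with sum $n\ge1$, the method of types (Dembo and Zeitouni 1998, Section 2.1) gives
$$(n+1)^{-d}e^{-nK(h/n,z)}\le\binom nh|z^h|\le e^{-nK(h/n,z)},\tag{2}$$
where $z^h=\prod_i z_i^{h_i}$. Hoeffding (1963) gives
$$P(\|H_k/k-x\|_\infty>\gamma)\le2d\,e^{-2\gamma^2k}.\tag{3}$$
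This holds under $P_x$. It also holds for a uniformly random ordering of a string of length at least $k$ with empirical law $x$.

### 2.2 Two Obstructions to Efficiency

**Theorem 1** *Let $\epsilon>0$, and let $\rho$ be a target such that $I(p,\epsilon)<\infty$ whenever $\rho(p)>0$. Suppose some replication has $\beta(p,\epsilon)\ge\rho(p)$ for all $p\in\Delta^\circ$. Then:*

*(i) $f$ extends to $\Omega_\rho$;*

*(ii) for every $\delta>0$ there is a time profile $t$ with $I_t(p,\epsilon+\delta)\ge\rho(p)-\delta$ for all $p\in\Delta^\circ$.*

The condition $I(p,\epsilon)<\infty$ only says that some value of $f$ is farther than $\epsilon$ from $f(p)$. Write $\mu(q)=E_q\tau\in[1,\infty]$. Lemmas 1 and 2 are proved in Section 3.1.

**Lemma 1** *Let $p\in\Delta^\circ$ and $I(p,\epsilon)<\infty$.*

*(a) $\beta(p,\epsilon)\le\kappa(p)$.*

*(b) If $\beta(p,\epsilon)>0$, then $X$ has all moments under $P_p$.*

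*(c) If $\nu$ is a finitely supported probability measure on $\{\mu<\infty\}$ and $|\int f\,d\nu-f(p)|>\epsilon$, then*
$$\beta(p,\epsilon)\int\mu\,d\nu\le\int\mu(q)K(q,p)\,\nu(dq).$$

**Lemma 2** *Suppose that, whenever $\rho(p)>0$, we have $\kappa(p)\ge\rho(p)$ and $X$ has all moments under $P_p$. Then $f$ extends to $\Omega_\rho$, and $\mu$ is finite and continuous on $\{L>0\}$.*

Proof. [**Theorem 1**] Lemmas 1 and 2 give (i). For (ii) we would like to take $t=\mu$, but $\mu$ may be infinite or discontinuous where $L=0$.

Let $B\ge1$ bound $\mu$ on the compact set $\Gamma=\{L\ge\delta/2\}$. Put $a=\delta/(\delta+2\max|f|)$, and choose $A>B$ with $aA\delta/2\ge B\bar\rho$. Take a continuous $\psi:\Delta\to[0,1]$ equal to one on $\Gamma$ and zero on $\{L\le\delta/4\}$. With $0\cdot\infty=0$, set
$$t=\psi\mu+(1-\psi)A.$$
This is a time profile. It equals $\mu$ on $\Gamma$ and is at least $\min\{\mu,A\}$ everywhere.

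Fix $p$ with $\rho(p)>0$, the other case being trivial. Fix $\nu$ with $|\int f\,d\nu-f(p)|>\epsilon+\delta$, and let $G=K(\cdot,p)-\rho(p)+\delta$. We must show that $\int tG\,d\nu\ge0$.

Off $\Gamma$ we have $G\ge\delta-L>\delta/2$, and on $\Gamma$ we have $tG\ge-B\bar\rho$. The set $E=\{\mu>A\}$ is disjoint from $\Gamma$. If $\nu(E)\ge a$, then
$$\int tG\,d\nu\ge aA\delta/2-B\bar\rho\ge0.$$
If $\nu(E)<a$, conditioning $\nu$ on $E^c$ changes the mean of $f$ by at most $\delta$. Lemma 1(c) then gives $\int_{E^c}\mu G\,d\nu\ge0$. Since $tG\ge\mu G$ on $E^c$ and $tG\ge0$ on $E$, the claim follows. ■

### 2.3 A Matching Construction

The next theorem shows that the two conditions are also sufficient, up to an arbitrarily small loss in rate and tolerance.

**Theorem 2** *Let $\rho$ be a target such that $f$ extends to $\Omega_\rho$. For every time profile $t$ and every $\delta>0$ there are a replication and a constant $C$ such that*
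$$P_p(|\alpha(c)-f(p)|>\epsilon+\delta)\le C\exp\big(-c\,[\min\{\rho(p),I_t(p,\epsilon)\}-\delta]\big)\tag{4}$$
*for all $p\in\Delta^\circ$, $\epsilon>0$ and $c\ge1$. Moreover, $\min f-\delta\le X\le\max f+\delta$, and $\kappa\ge\rho-\delta$ on $\Delta^\circ$.*

Put $\eta=\delta/8$ and $r(p)=(\rho(p)-6\eta)_+$. A *block* is a bounded stopping time $\sigma\ge0$ together with an output $Y\in[-1,1]$ determined at time $\sigma$. Its mean $x\mapsto E_xY$ is a polynomial. Its *weight* is
$$w=\sup_{p\in\Delta^\circ}E_pe^{r(p)\sigma}\in[1,\infty).$$
Let $\mathcal A$ consist of the functions $g:\Delta\to\mathbb C$ that can be represented through blocks as
$$g(x)=\sum_j\lambda_jE_xY_j,\qquad\lambda_j\in\mathbb C,\qquad\sum_j|\lambda_j|w_j<\infty.\tag{5}$$
Let $\|g\|$ be the infimum of the last sum over all representations.

This norm dominates the supremum norm. Running two blocks in succession and multiplying their outputs multiplies the means, and gives a weight no larger than the product of the weights. Concatenating representations shows that absolutely summable series converge in $\mathcal A$. Thus $\mathcal A$ is a commutative unital Banach algebra of continuous functions. It contains the polynomials, and truncating (5) shows that they are dense.

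Lemmas 3 and 4 are proved in Section 3.2.

**Lemma 3** *There is a constant $C$ such that, for every count vector $h$ with sum $n\ge1$,*
$$\left\|\binom nh x^h\right\|\le C(n+1)^{d+1}\exp\big(n(L(h/n)-5\eta)_+\big).$$

**Lemma 4** *Every continuous function on $\Delta$ that vanishes on $\{L\ge\eta\}$ belongs to $\mathcal A$.*

A character of a commutative unital Banach algebra is a nonzero multiplicative linear functional $\chi$. It satisfies $|\chi(g)|\le\|g\|$. We need the Shilov–Arens–Calderón theorem (Hörmander 1990, Section 3.2): if $b_1,\dots,b_k$ are elements of such an algebra, and $F$ is holomorphic on an open set containing all points $(\chi(b_1),\dots,\chi(b_k))$, then some element $g$ satisfies $\chi(g)=F(\chi(b_1),\dots,\chi(b_k))$ for every $\chi$.

**Lemma 5** *If $f$ extends to $\Omega_\rho$, then $f\in\mathcal A$.*

Proof. By Lemma 4 we may assume that $\{L\ge\eta\}$ is nonempty. The members of $\mathcal A$ vanishing on this set form a proper closed ideal $\mathcal J$. The characters of $\mathcal A/\mathcal J$ are the characters of $\mathcal A$ that vanish on $\mathcal J$. Let $\chi$ be one of them. Apply it to the coordinate functions to obtain $z=(\chi(x_1),\dots,\chi(x_d))\in\Delta_{\mathbb C}$. We claim that $z\in\Omega_\rho$.

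Apply $\chi$ to the monomial in Lemma 3, use (2), and let $h$ run through the multiples of a fixed vector. This gives
$$K(q,z)+(L(q)-5\eta)_+\ge0\tag{6}$$
for rational $q\in\Delta$. Approximation by rational vectors with the same support extends (6) to all $q$.

Suppose that $K(q,z)+L(q)\le0$ for some $q$. Then (6) forces $L(q)=0$ and $K(q,z)=0$. Since $L<5\eta$ near $q$, it also shows that $q$ is a local minimum of the convex function $K(\cdot,z)$. Therefore $K(\cdot,z)\ge0$ on $\Delta$.

Let $s=\sum_i|z_i|\ge1$. At the point $(|z_i|/s)_i$ the function $K(\cdot,z)$ equals $-\log s$. Hence $s=1$ and $z\in\Delta$, and $K(q,z)=0$ gives $z=q$. Because polynomials are dense, $\chi$ is evaluation at $q$. But $(\eta-L)_+$ belongs to $\mathcal J$ by Lemma 4 and equals $\eta$ at $q$. This contradiction proves the claim.

Now apply the Shilov–Arens–Calderón theorem in $\mathcal A/\mathcal J$ to $x_1,\dots,x_{d-1}$ and the extension of $f$. Evaluation at any point of $\{L\ge\eta\}$ is a character of the quotient, so we obtain $g\in\mathcal A$ equal to $f$ on that set. Lemma 4 gives $f-g\in\mathcal A$. ■

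Lemma 5 will supply a small bias correction. The main part of the output comes from the next lemma, also proved in Section 3.2. It uses the path-averaging estimator of Girshick, Mosteller and Savage (1946).

**Lemma 6** *Let $t$ and $\pi$ be real polynomials with $t>1$ on $\Delta$. For an integer $n\ge1$ put*
$$\tau_0=\min\{m\ge1:m\ge n\,t(H_m/m)\},\qquad Q=H_{\tau_0}/\tau_0.$$
*Then $n<\tau_0\le n\max t+1$ and $0\le\tau_0-n\,t(Q)\le C_1$, with $C_1$ independent of $n$. For large $n$ there is a function $\hat\pi$ of $H_{\tau_0}$ such that $E_x\hat\pi=\pi(x)$ on $\Delta$, and $\hat\pi-\pi(Q)\to0$ uniformly over outcomes as $n\to\infty$.*

Proof. [**Theorem 2**] Rescaling $t$ leaves $I_t$ unchanged, and $t\le t'\le(1+a)t$ implies $I_{t'}\ge I_t/(1+a)$. At a loss of at most $\eta$ in $\min\{\rho,I_t\}$, we may therefore assume that $t$ is a polynomial exceeding one.

Represent $f$ as in (5), taking real parts of the coefficients. Choose $j_0$ with $s=\sum_{j>j_0}|\lambda_j|\le\eta$, and let $\pi$ be the sum of the first $j_0$ terms. To estimate $f-\pi$, select $j>j_0$ with probability $|\lambda_j|/s$, run block $j$, and return $V=s\,\mathrm{sgn}(\lambda_j)Y_j$. If $s=0$, return $V=0$ at once.

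Then $|V|\le\eta$ and $E_xV=f(x)-\pi(x)$. The running time $\sigma$ is finite under every input law, and (5) gives
$$W:=\sup_{p\in\Delta^\circ}E_pe^{r(p)\sigma}<\infty.$$

The replication first computes $\hat\pi$ from Lemma 6 and then computes $V$ on fresh inputs. Thus
$$X=\hat\pi+V,\qquad\tau=\tau_0+\sigma.$$
Assumption 1 holds, and $|X-f(Q)|\le3\eta$ for large $n$. Also
$$E_pe^{r(p)\tau}\le We^{\bar\rho(n\max t+1)}.\tag{7}$$
This proves the assertions about $X$ and $\kappa$.

Fix $p$ and $\epsilon$. Put $b=\min\{r(p),I_t(p,\epsilon)\}$ and $\theta=b-\eta$. We may assume $\theta>0$, since otherwise (4) holds with $C=1$. Let
$$Z=n\,t(Q)\,(K(Q,p)-b).$$
If $N(c)\ge1$ and $|\alpha(c)-f(p)|>\epsilon+3\eta$, the empirical measure of $Q_1,\dots,Q_{N(c)}$ is feasible in the definition of $I_t(p,\epsilon)$. Hence $\sum_{j\le N(c)}Z_j\ge0$. The same inequality holds trivially when $N(c)=0$.

As in Theorem 2 of Glynn and Juneja (2008), we sum exponential Markov bounds over the values of $N(c)$:
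$$
\begin{aligned}
P_p(|\alpha(c)-f(p)|>\epsilon+3\eta)
&\le\sum_{k\ge0}P_p\Big(\sum_{j=1}^{k}Z_j\ge0,\ \sum_{j=1}^{k+1}\tau_j>c\Big)\\
&\le e^{-\theta c}\,E_pe^{\theta\tau}\sum_{k\ge0}\big(E_pe^{Z+\theta\tau}\big)^k.
\end{aligned}\tag{8}
$$
Lemma 6 gives $Z+\theta\tau_0\le\tau_0K(Q,p)+\bar\rho C_1-\eta n$. By (2), each possible value of $H_{\tau_0}$ contributes at most one to $E_pe^{\tau_0K(Q,p)}$. Since $\sigma$ is independent of the first stage and $\theta\le r(p)$,
$$E_pe^{Z+\theta\tau}\le W(n\max t+2)^d\,e^{\bar\rho C_1-\eta n}.$$
Choose $n$ so large that this is at most $1/2$. The choice does not depend on $p$ or $\epsilon$. The total loss in the exponent is at most $\eta+6\eta+\eta=\delta$, so (7) and (8) prove (4). ■

### 2.4 The Optimum at a Single Point, and Examples

We now deduce (1). The function $I(p,\cdot)$ is nondecreasing and right-continuous, so its left limit $I(p,\epsilon-)$ differs from $I(p,\epsilon)$ for at most countably many $\epsilon$.

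**Corollary 1** *If $p\in\Delta^\circ$, $\epsilon>0$ and $I(p,\epsilon)<\infty$, then*
$$\min\{I(p,\epsilon-),R(p)\}\le\sup_{(X,\tau)}\beta(p,\epsilon)\le\min\{I(p,\epsilon),R(p)\}.$$

Proof. Apply Theorem 1 to the target equal to a finite $r\le\beta(p,\epsilon)$ at $p$ and zero elsewhere. It gives $r\le R(p)$ and $r-\delta\le I(p,\epsilon+\delta)$ for every $\delta>0$. This proves the upper bound.

For the lower bound take $0<\epsilon'<\epsilon''<\epsilon$ and $0\le b<I(p,\epsilon')$. Put $t=1+A(K(\cdot,p)-b)_+$ with $A>0$. Any $\nu$ with $|\int f\,d\nu-f(p)|>\epsilon''$ gives mass at least $a=(\epsilon''-\epsilon')/(2\max|f|)$ to $\{|f-f(p)|>\epsilon'\}$. Therefore
$$\int t(q)(K(q,p)-b)\,\nu(dq)\ge-b+Aa\,(I(p,\epsilon')-b)^2.$$
For large $A$ this gives $I_t(p,\epsilon'')\ge b$. For $0\le r<R(p)$ and $\delta\le\epsilon-\epsilon''$, Theorem 2 now supplies a replication with $\beta(p,\epsilon)\ge\min\{r,b\}-\delta$. Letting the parameters approach their limits completes the proof. ■

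**Corollary 2** *Suppose $0<f<1$ on $\Delta$. For $p\in\Delta^\circ$, the supremum of $\kappa(p)$ over replications with $X\in\{0,1\}$ is $R(p)$.*

Proof. Lemma 2 gives the upper bound. For small $\delta$, the output in Theorem 2 lies in $[0,1]$. Replace it by a Bernoulli variable with that mean, using the auxiliary randomness. ■

**Example 1 (the better of two systems).** Let $f(q)=\max\{u\cdot q,v\cdot q\}$. Suppose that $u\cdot p>v\cdot p$ and that the strict reverse inequality holds somewhere in $\Delta$. On the convex set $D_r(p)\cap\Delta=\{K(\cdot,p)<r\}$, either $f$ is linear or it has a corner along a segment. Hence
$$R(p)=\inf\{K(q,p):u\cdot q<v\cdot q\}.$$
The efficiency of estimating the best value is thus capped by the exponent for ranking the two systems wrongly. As $p$ approaches a tie in $\Delta^\circ$, this cap tends to zero while $I(p,\epsilon)$ stays bounded away from zero.

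In the remaining examples $d=2$, and we identify $(z,1-z)$ with $z$.

**Example 2 (a complex pole).** Let $0<\epsilon<1/4$ and
$$f(q)=q+\frac{a}{(q-1/2)^2+y^2},\qquad 0<y<\epsilon/2,\qquad0<a\le\epsilon y^2/2.$$
Then $I(p,\epsilon)$ is finite, and Pinsker's inequality gives $I(p,\epsilon-)\ge\epsilon^2/2$.

Put $s=\frac12\log(1+4y^2)$. The poles $\zeta=1/2\pm iy$ satisfy $K(q,\zeta)=K(q,1/2)-s$. If $\Omega_\rho$ contains a pole, it also contains the segment joining that pole to $1/2$, and the identity theorem rules out an extension. Hence $f$ extends to $\Omega_\rho$ exactly when
$$L(q)\le s-K(q,1/2)\quad\text{for some }q.\tag{9}$$
With $v=\max\{q-1/2:K(q,1/2)\le s\}>0$, it follows that
$$R(p)=s+K(1/2,p)+v\left|\log\frac{1-p}{p}\right|.$$
The optimal efficiency at $p=1/2$ is therefore exactly $s\le2y^2$, however small $a$ is. Its ratio to the plug-in rate tends to zero with $y$.

For $p\ne1/2$ near $1/2$, the separate optima at $p$ and $1-p$ both equal $R(p)$. Yet Theorem 1(i) and (9) give, for every replication,
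$$\beta(p,\epsilon)+\beta(1-p,\epsilon)\le2s+2K(1/2,p)<2R(p).$$
The two optima cannot be approached together.

**Example 3 (the second obstruction is needed).** Let $f$ be zero on $[0,0.45]$, one on $[0.55,1]$, and linear in between. Let $\rho$ equal $K(0.45,1/4)$ at $1/4$ and $3/4$, and zero elsewhere. Then $L(1/2)=0$, so $\Omega_\rho$ misses the line $\mathrm{Re}\,z=1/2$, and $f$ extends as a locally constant function. Also $\rho\le I(\cdot,\epsilon)$ for $0<\epsilon<1$.

Given $t$, let $p$ be whichever of the two points has the larger value of $t$. Put mass just above $\epsilon$ on $1-p$ and the rest on $p$. This shows that $I_t(p,\epsilon)\le\epsilon K(3/4,1/4)$. By Theorem 1(ii), every replication has
$$\min\{\beta(1/4,\epsilon),\beta(3/4,\epsilon)\}\le\epsilon K(3/4,1/4),$$
which is below the target for small $\epsilon$.

## 3 APPENDIX

### 3.1 Proofs for Section 2.2

Proof. [**Lemma 1**] Let $\mathcal E_c=\{|\alpha(c)-f(p)|>\epsilon\}$.

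(a) Choose $q$ with $|f(q)-f(p)|>\epsilon$. Since $E_qX=f(q)$, the event $\{|X-f(p)|>\epsilon,\ \tau=m\}$ has positive $P_q$-probability for some $m$. Since $p\in\Delta^\circ$, it also has positive $P_p$-probability, say $a$. If the first replication falls in this event and the second takes longer than $c\ge m$, then $\mathcal E_c$ occurs. Thus
$$P_p(\mathcal E_c)\ge aP_p(\tau>c).$$

(b) Put $A=2E_p|X|+|f(p)|+\epsilon$. Since $N(c)\le c$, the event $\mathcal E_c$ occurs whenever
$$\tau_1\le c,\qquad|X_1|>Ac,\qquad\sum_{j=2}^c|X_j|\le2cE_p|X|.$$
The last condition has probability at least $1/2$ and is independent of the others. Hence, for $c\ge m$,
$$P_p(|X|>Ac)\le2P_p(\mathcal E_c)+P_p(\tau>c)\le(2+1/a)P_p(\mathcal E_c).$$
If $\beta(p,\epsilon)>0$, this decays exponentially.

(c) Attach independent labels with law $\nu$ to the replications. Under $P_p$ they are ignored. Under a second measure $\tilde P$, each replication draws its inputs from the law given by its label. Let $\Lambda_j$ be the log-likelihood ratio of $\tilde P$ to $P_p$ for replication $j$. Wald's identity gives $\tilde E\Lambda_j=\int\mu(q)K(q,p)\,\nu(dq)$. By the strong law, $\tilde P$-almost surely,
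$$\alpha(c)\to\int f\,d\nu,\qquad\frac1c\sum_{j\le N(c)+1}\Lambda_j\to\frac{\tilde E\Lambda_1}{\int\mu\,d\nu}.$$
In particular $\tilde P(\mathcal E_c)\to1$. The event $\mathcal E_c$ is determined at the bounded stopping time $N(c)+1$, so
$$P_p(\mathcal E_c)\ge\tilde E\Big[\exp\Big(-\sum_{j\le N(c)+1}\Lambda_j\Big);\,\mathcal E_c\Big].$$
Taking logarithms proves (c). ■

Proof. [**Lemma 2**] If $\rho\equiv0$, then $\Omega_\rho$ is empty and there is nothing to prove. Otherwise we continue the sum over stopped paths into the complex domain, an idea used by Nacu and Peres (2005).

Let $V$ be either $X$ or $\tau$. It has all moments under $P_p$ whenever $\rho(p)>0$. Strings with the same counts have the same probability, so
$$E_x[V;H_\tau=h]=a_hx^h$$
with $a_h$ independent of $x\in\Delta$, and $E_xV=\sum_ha_hx^h$. It suffices to prove that $\sum_ha_hz^h$ converges locally uniformly on $\Omega_\rho$.

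Write $n$ for the sum of $h$ and $q=h/n$. There are at most $(n+1)^d$ vectors with sum $n$, and $\Delta$ is compact. It is therefore enough to bound $|a_hz^h|$ by an exponentially decreasing function of $n$, uniformly for $(q,z)$ near any given $(q_0,z_0)\in\Delta\times\Omega_\rho$.

Suppose first that $L(q_0)>0$. Choose $p$ and $r<\rho(p)$ with
$$r-K(q_0,p)>\max\{0,-K(q_0,z_0)\}.$$
Hölder's inequality and $\kappa(p)>r$ give $|a_h|p^h\le E_p[|V|;\tau=n]\le Ce^{-rn}$. Hence
$$|a_hz^h|\le C\exp\big(-n[r-K(q,p)+K(q,z)]\big).$$

Suppose instead that $L(q_0)=0$, so that $K(q_0,z_0)>0$. Take any $p$ with $\rho(p)>0$. For $0<\theta<1$, Hölder's inequality and (2) give $|a_h|p^h\le Ce^{-\theta nK(q,p)}$. Hence
$$|a_hz^h|\le C\exp\big(-n[K(q,z)-(1-\theta)K(q,p)]\big).$$

With $\theta$ close to one, the bracket is in each case positive at $(q_0,z_0)$. It is lower semicontinuous, and so is bounded below by a positive constant nearby. ■

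### 3.2 Proofs for Section 2.3

The blocks below stop as soon as the empirical law reaches a point where $L$ is too large. Choose $\gamma>0$ such that $\|q-q'\|_\infty\le\gamma$ implies $|L(q)-L(q')|\le\eta$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}2d\,e^{-2\gamma^2k}\le1/4$. For $\ell\ge0$ define
$$T_\ell=\inf\{k\ge k_0:L(H_k/k)>\ell+\eta\}.$$
By (3),
$$P_x(T_\ell=\infty)\ge\tfrac34\ \text{ if }L(x)\le\ell,\qquad P_x(T_\ell>k_0)\le\tfrac14\ \text{ if }L(x)\ge\ell+3\eta.\tag{10}$$

If $T_\ell>k\ge k_0$, the definition of $L$ gives $K(H_k/k,p)\ge\rho(p)-\ell-\eta$. When $r(p)>0$, (2) therefore yields
$$e^{r(p)k}P_p(T_\ell>k)\le(k+1)^de^{k(\ell-5\eta)},\qquad k\ge k_0.\tag{11}$$
Points with $r(p)=0$ contribute only the value one to any weight. Summing (11), we find that every block with running time $T_\ell\wedge n$ has weight at most
$$e^{\bar\rho k_0}\Big(1+\sum_{k=k_0}^{n-1}(k+1)^de^{k(\ell-5\eta)}\Big).\tag{12}$$
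For $\ell\le4\eta$, this is bounded by a constant $C_0\ge1$ independent of $n$.

Proof. [**Lemma 3**] Let $\ell=L(h/n)$. Run until $T_\ell\wedge n$ and output the indicator of $\{T_\ell>n,\ H_n=h\}$. The mean of this block is $M_hx^h$, where $M_h$ counts the strings with counts $h$ and $T_\ell>n$. By (3) for random orderings, $M_h\ge\frac34\binom nh$. Now apply (12). ■

Proof. [**Lemma 4**] We interpolate on $S=\{L\le4\eta\}$ and then multiply by a cutoff. We may assume that $S$ is nonempty.

*Step 1: every continuous function on $S$ is the restriction of a member of $\mathcal A$.* We adapt the residual iteration of Keane and O'Brien (1994). It suffices to treat a real $g$ with $|g|\le1$. Extend it continuously to $\Delta$ with the same bound. Choose $m$ such that the Bernstein polynomial $E_xg(H_m/m)$ is uniformly within $1/4$ of $g$.

For $M\ge k_0$, consider the block that runs until $T_{4\eta}\wedge M$ and outputs zero if $T_{4\eta}\le M$. Otherwise it draws $m$ fresh inputs and outputs $g$ at their empirical law. By (10), its mean is within $1/2$ of $g$ on $S$. By (11) and (12), its weight is at most
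$$C_0+e^{\bar\rho m}(M+1)^de^{-\eta M}.$$
Choose $M$ to make this at most $C_0+1$. Repeat the construction with twice the residual on $S$, and continue. We obtain $g(x)=\sum_{j\ge0}2^{-j}E_xY_j$ on $S$, with every weight at most $C_0+1$.

*Step 2: there is $\varphi\in\mathcal A$ that is positive on $\{L\le\eta\}$ and zero outside $S$.* A *trial* runs for time $\sigma=T_\eta\wedge M$ and succeeds if $T_\eta>M$. By (11) and (12), we can fix $M\ge k_0$ so that, whenever $r(p)>0$,
$$E_p[e^{r(p)\sigma};\text{failure}]\le C_0,\qquad E_p[e^{r(p)\sigma};\text{success}]\le\frac1{16C_0}.$$
The success probability $u(x)$ is a polynomial. By (10), it is at least $3/4$ on $\{L\le\eta\}$ and at most $1/4$ outside $S$.

We next use a ballot walk, as in the square-root factory of Mossel and Peres (2005). Block $k\ge1$ repeats trials until failures outnumber successes or $2k$ trials have been made. It outputs one if it ends with $k$ successes and $k$ failures, and zero otherwise. Its mean is $c_ku^k(1-u)^k$, where $c_k$ is the $k$th Catalan number.

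A terminal sequence of $j$ trials has at most $(j+1)/2$ failures and at least $(j-1)/2$ successes. The weight of block $k$ is thus at most
$$\sum_{j\ge1}2^jC_0^{(j+1)/2}(16C_0)^{-(j-1)/2}=4C_0.$$
Now
$$|2u-1|^5=(1-4u(1-u))^{5/2}=1+\sum_{k\ge1}\binom{5/2}{k}\frac{(-4)^k}{c_k}\;c_ku^k(1-u)^k.$$
The coefficients of the block means are $O(k^{-7/2}k^{3/2})=O(k^{-2})$. Hence $|2u-1|^5\in\mathcal A$, and $\varphi=|2u-1|^5+(2u-1)^5$ has the required properties.

*Step 3.* Let $g$ be continuous and vanish on $\{L\ge\eta\}$. The function equal to $g/\varphi$ on $\{L\le\eta\}$ and zero elsewhere is continuous. By Step 1 it agrees on $S$ with some $g_1\in\mathcal A$. Then $g=\varphi g_1$ on all of $\Delta$. ■

Proof. [**Lemma 6**] The bounds $n<\tau_0\le n\max t+1$ and $\tau_0\ge n\,t(Q)$ follow from the definition. The last input moves the empirical law by at most $1/n$, and the stopping inequality fails at time $\tau_0-1$. Since $t$ is Lipschitz, $\tau_0\le n\,t(Q)+C_1$.

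For $n\ge\deg\pi$, replace each monomial $\prod_i x_i^{k_i}$ of $\pi$ by
$$\frac{\prod_i(H_{n,i})_{k_i}}{(n)_{k_1+\dots+k_d}},$$
where $(a)_k$ is the falling factorial. The resulting statistic $\pi_n(H_n)$ is unbiased for $\pi$, and it differs from $\pi(H_n/n)$ by $O(1/n)$ uniformly. Let $\hat\pi$ be its average over all stopped strings with the observed counts $H_{\tau_0}$. These strings are equally likely under every $P_x$, so $\hat\pi$ is also unbiased.

Call a string of length $m$ *surviving* if $j<n\,t(H_j/j)$ for all $j\le m$. Group the stopped strings by their last symbol. It is then enough to prove the following, uniformly over $n\le m\le n\max t$ and count vectors $h$ with sum $m$ and $t(h/m)>m/n$: among surviving strings with counts $h$, the proportion with $\|H_n/n-h/m\|_\infty>n^{-1/3}$ tends to zero.

Put $q=h/m$. Any finite sequence of real numbers with sum zero has a cyclic shift whose partial sums are nonnegative. Hence at least a fraction $1/m$ of all strings with counts $h$ satisfy
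$$\nabla t(q)\cdot(H_j-jq)\ge0\quad\text{for all }j\le m.\tag{13}$$
By (3), all but a fraction $e_n=2dm\exp(-2n^{1/3})$ satisfy
$$\|H_j/j-q\|_\infty\le n^{-1/3}\quad\text{for all }n\le j\le m.\tag{14}$$
Every string with counts $h$ also has $\|H_j/j-q\|_\infty\le(m-j)/m$. Under (13) and (14), Taylor's formula therefore gives, for large $n$ and $n\le j\le m$,
$$t(H_j/j)\ge t(q)-C_2n^{-1/3}\,\frac{m-j}{m}>\frac mn-\frac{m-j}{n}=\frac jn,$$
where $C_2$ depends only on $t$. For $j<n$ the survival inequality holds because $t>1$.

At least a fraction $1/m-e_n$ of the strings thus survive. Among them, the proportion violating (14) is at most $e_n/(1/m-e_n)$. This tends to zero uniformly, since $m=O(n)$. ■
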